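\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problemP}{Problem $\mathbf{(P)}$}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp conditions for the Euler--Lagrange equation\\
in higher-order problems of Herglotz type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that $W^{n,1}$ minimizers of higher-order Herglotz problems satisfy
the generalized Euler--Lagrange equation outside a closed null set.
It suffices that the $C^1$ Lagrangian $L$ be superlinear, or strictly convex,
in the highest derivative, and that $-\partial L/\partial z$ grow at most
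linearly with $L$. In the superlinear case we determine when the exceptional
set is empty. Smooth examples show that both growth thresholds are sharp.
\end{abstract}


\section{Introduction}

In the variational problem of Herglotz \cite{Herglotz} one minimizes the final
value $z(b)$ of the solution of a differential equation driven by a trajectory $x$.
For problems of order $n$, the equation is
\begin{equation}
\label{ode}
\dot z(t)=L\left(t,x(t),\dot x(t),\ldots,x^{(n)}(t),z(t)\right),\quad t\in[a,b].
\end{equation}
Santos, Martins and Torres \cite{SMT14} proved that a minimizer of class $C^{2n}$,
along which the partial derivatives of $L$ are $n$ times differentiable, satisfies
\begin{equation}
\label{EL}
\sum_{j=0}^n(-1)^j\frac{d^j}{dt^j}\left(\lambda\frac{\partial L}{\partial x^{(j)}}\right)=0,
\qquad \lambda(t)=\exp\left(-\int^t\frac{\partial L}{\partial z}\,d\theta\right).
\end{equation}
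They later reached piecewise $C^n$ minimizers through Pontryagin's maximum
principle \cite{SMT15}. Existence theory, however, works in $W^{n,1}$, where
$x^{(n)}$ may be unbounded. There the maximum principle needs additional
bounds on the derivatives of $L$ near the minimizer, and the integrated
Euler--Lagrange equation can fail even for classical problems \cite{BM}.

For $n=1$, Cannarsa, Cheng, Jin, Wang and Yan \cite{CCJWY} obtained \eqref{EL}
for $W^{1,1}$ minimizers. They assume strict convexity, superlinearity,
boundedness of $\partial L/\partial z$, and a bound $C_1+C_2L$ either on
$|\partial L/\partial t|$ or on $|\partial L/\partial x|$ and
$|\partial L/\partial\dot x|$. Wang and Yan \cite{WY} construct minimizing
extremals for autonomous first-order Tonelli Lagrangians under an Osgood
growth condition in $z$.

More is known when $L$ does not depend on $z$. Tonelli's partial regularity
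theorem gives the Euler--Lagrange equation outside a closed null set, with
no growth conditions on the derivatives of $L$ \cite{BM,CV85}.
Clarke and Vinter \cite{CV90} extended it to convex coercive problems of higher
order, and Cs\"ornyei, Kirchheim, O'Neil, Preiss and Winter
\cite[Section~2.4]{CKOPW} to nonconvex superlinear scalar problems of first order.
These results use the fact that every piece of a minimizer is again a minimizer.
For Herglotz problems this turns out to be false, and a smooth, uniformly convex
Lagrangian can have a global minimizer that satisfies \eqref{EL} on no interval.

We find the growth condition that rules this out. Write
$y=(x,\ldots,x^{(n-1)})$, $u=x^{(n)}$ and $L=L(t,y,u,z)$, and let $L_t$, $L_j$, $L_z$
be the partial derivatives with respect to $t$, $x^{(j)}$, $z$.

\begin{problemP}
Minimize $z(b)$ among the pairs
$(x,z)\in W^{n,1}([a,b],\R^m)\times W^{1,1}([a,b],\R)$ that satisfy \eqref{ode}
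almost everywhere and $z(a)=\gamma$, where any chosen subset of the values
$x^{(k)}(a)$, $x^{(k)}(b)$, $0\le k<n$, is prescribed. Such pairs are called
admissible. We always assume $(H1)$, and we say explicitly when $(H2)$ and $(H3)$
are used.
\begin{description}
\item[$(H1)$] $L\in C^1([a,b]\times\R^{nm}\times\R^m\times\R)$.
\item[$(H2)$] For every $(t_0,y_0,v,z_0)$, with $q=L_n(t_0,y_0,v,z_0)$,
$$
\ell(t_0,y_0,z_0;q):=\liminf_{\substack{(t,y,z)\to(t_0,y_0,z_0)\\ |w|\to\infty}}
\frac{L(t,y,w,z)-q\cdot w}{|w|}>0.
$$
\item[$(H3)$] For every compact set of points $(t,y,z)$ there is $K\ge0$ such that
$L_z\ge-K(1+|u|+|L|)$ on that set, for all $u\in\R^m$.
\end{description}
\end{problemP}

We call $L$ \emph{superlinear} if $L/|u|\to+\infty$ as $|u|\to\infty$, uniformly
for $(t,y,z)$ in compact sets. Hypothesis $(H2)$ holds for every superlinear $L$,
convex or not, and for every $L$ strictly convex in $u$, whatever its growth.

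Our main result, Theorem~\ref{main}, says that under $(H1)$--$(H3)$ every local
minimizer satisfies \eqref{EL} and the Weierstrass condition on an open set of
full measure. No growth condition is placed on $L_t,L_0,\ldots,L_{n-1}$,
and no upper bound on $L_z$. For strict minimizers of superlinear problems,
even $(H3)$ is unnecessary. The theorem is sharp in three respects.
\begin{itemize}
\item The term $|L|$ in $(H3)$ cannot be replaced by any nondecreasing
superlinear function of $|L|$ (Example~\ref{exH3}).
\item Hypothesis $(H2)$ cannot be replaced by linear coercivity (Example~\ref{exH2}).
\item Every closed null set occurs as the exceptional set, already for smooth,
strictly convex, superlinear first-order Lagrangians independent of $z$.
This is a theorem of Davie \cite{Davie}.
\end{itemize}
For Lagrangians independent of $z$, the theorem removes convexity from the
partial regularity result of \cite{CV90} in the $C^1$ case. That paper also
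treats nonsmooth Lagrangians, which we do not consider.

Section~\ref{sec:prelim} contains definitions and two elementary lemmas.
We prove the main theorem in Section~\ref{sec:EL}, characterize the absence of
exceptional points in Section~\ref{sec:global}, and derive natural boundary
conditions in Section~\ref{sec:NBC}. The examples are in Section~\ref{sec:ex}.
Throughout, intervals have positive length and $|E|$ is the Lebesgue measure of $E$.
Maximization reduces to minimization on replacing $z$ by $-z$.


\section{Preliminary results}
\label{sec:prelim}

The \emph{distance} between two pairs defined on an interval $I$ is
$$
\sum_{j=0}^n\|\tilde x^{(j)}-x^{(j)}\|_{L^1(I)}+\|\tilde z-z\|_{L^\infty(I)}.
$$

\begin{definition}
An admissible pair $(x,z)$ is a local minimizer if there is $\epsilon_0\in(0,1]$
such that $\tilde z(b)\ge z(b)$ for every admissible pair $(\tilde x,\tilde z)$ at
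distance less than $\epsilon_0$ for which $\tilde x^{(n)}$ is essentially bounded
on $\{\tilde x^{(n)}\ne x^{(n)}\}$. It is strict if, in addition, the inequality
is strict whenever $\tilde x\ne x$. Its singular set $S$ is the closed set of
points of $[a,b]$ in no neighborhood of which $x^{(n)}$ is essentially bounded.
\end{definition}

This covers global and strong local minimizers in each of the classes
$W^{n,p}$, $1\le p\le\infty$.

\begin{definition}
Let $(x,z)$ be admissible. An arc on $I=[c,d]\subset[a,b]$ is a solution
$(\tilde x,\tilde z)\in W^{n,\infty}(I)\times W^{1,\infty}(I)$ of \eqref{ode}
with $\tilde z(c)=z(c)$, such that $\tilde x$, extended by $x$ outside $I$,
belongs to $W^{n,1}$ and has the prescribed boundary values. The pair $(x,z)$ is
arcwise optimal if there is $\epsilon_1>0$ such that $\tilde z(d)\ge z(d)$ for
every $I$ and every arc on $I$ at distance less than $\epsilon_1$ from $(x,z)$.
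\end{definition}

\begin{lemma}
\label{growth}
If $L$ is superlinear, or strictly convex in $u$, then $(H2)$ holds.
If $(H2)$ holds, then on each compact set of points $(t,y,z)$ one has
$L\ge-K_1(1+|u|)$ for some $K_1\ge0$.
\end{lemma}

\begin{proof}
In the superlinear case $\ell=+\infty$. In the strictly convex case, continuity
gives $c>0$ such that
$$
L(t,y,w,z)-L(t,y,v,z)-q\cdot(w-v)\ge c|w-v|
$$
for $|w-v|=1$ and $(t,y,z)$ near $(t_0,y_0,z_0)$. Convexity extends this
to $|w-v|\ge1$. The last assertion follows from $(H2)$ with $v=0$ and a finite covering.
\end{proof}

Let $\mathcal P$ be the space of $\R^m$-valued polynomials of degree less than $n$.
If $\psi\in L^1(I,\R^m)$ is orthogonal to $\mathcal P$, then by Taylor's formula
$\psi=\eta^{(n)}$ for a function $\eta$ such that $\eta,\ldots,\eta^{(n-1)}$
vanish at both ends of $I$. If $|I|\le1$, these $n$ functions are bounded by $\|\psi\|_1$.

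\begin{lemma}
\label{moment}
There is $C_0=C_0(n,m)\ge1$ with the following property. If $I$ is a compact
interval, $G\subset I$ is measurable, $|G|\ge|I|/2$ and $\varphi\in L^1(I,\R^m)$,
then there is $\pi\in\mathcal P$ such that $\pi\one_G-\varphi$ is orthogonal to
$\mathcal P$ on $I$ and $\max_I|\pi|\le C_0\|\varphi\|_1/|I|$.
\end{lemma}

\begin{proof}
By scaling, let $I=[0,1]$. There is $C_0$, independent of $G$, such that
$\|\pi\|_\infty^2\le C_0\int_G|\pi|^2$ on $\mathcal P$. Otherwise compactness would
give $\pi\ne0$ and sets $G_k$ with $|G_k|\ge1/2$ and $\int_{G_k}|\pi|^2\to0$,
which is impossible because $|\{|\pi|<\delta\}|<1/4$ for small $\delta$.
Hence there is $\pi\in\mathcal P$ with $\int_G\pi\cdot r=\int_I\varphi\cdot r$
for all $r\in\mathcal P$. Taking $r=\pi$ gives the bound.
\end{proof}


\section{Main results}

We write $L_j[t]$ for $L_j(t,y(t),u(t),z(t))$, and similarly for $L$, $L_t$ and $L_z$.

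\subsection{Generalized Euler--Lagrange equation}
\label{sec:EL}

\begin{theorem}[Euler--Lagrange equation for $W^{n,1}$ minimizers]
\label{main}
Let $(x,z)$ be a local minimizer of $(P)$. Assume one of the following:
\begin{description}
\item[$(A)$] $L$ satisfies $(H2)$ and $(H3)$;
\item[$(B)$] $L$ is superlinear and the minimizer is strict;
\item[$(C)$] $x^{(n)}$ is essentially bounded.
\end{description}
Then $|S|=0$. Let $J$ be a component of $[a,b]\setminus S$, fix $t_J\in J$, and put
$\lambda(t)=\exp(-\int_{t_J}^tL_z[\theta]d\theta)$ and $p_0=0$. There are unique
locally Lipschitz functions $p_1,\ldots,p_n:J\to\R^m$ such that, almost everywhere,
\begin{gather}
\dot p_{j+1}=\lambda L_j[t]-p_j,\qquad j=0,\ldots,n-1,\label{adj}\\
p_n=\lambda L_n[t].\label{top}
\end{gather}
In particular, \eqref{EL} holds in the sense of distributions in the interior of $J$.
Moreover, for almost every $t\in J$ and all $w\in\R^m$,
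\begin{equation}
\label{W}
\mathcal E(t,w):=\lambda(t)\big(L(t,y(t),w,z(t))-L[t]\big)-p_n(t)\cdot(w-u(t))\ge0.
\end{equation}
\end{theorem}

The proof rests on two lemmas. The first passes from optimality at time $b$
to optimality on subintervals. Note that for a given $x\in W^{n,1}$, the initial
value problem for \eqref{ode} need have neither existence nor uniqueness.

\begin{lemma}[Principle of optimality]
\label{bellman}
Under the hypotheses of Theorem~\ref{main}, the pair $(x,z)$ is arcwise optimal.
\end{lemma}

\begin{proof}
\emph{Cases $(A)$ and $(C)$.} Put $f(t,\zeta)=L(t,y(t),u(t),\zeta)$.
We claim that, for some $k\in L^1$,
\begin{equation}
\label{strip}
|f(t,\zeta)|\le k(t),\quad f_\zeta(t,\zeta)\ge-k(t)
\qquad\text{if } z(t)-1\le\zeta\le z(t).
\end{equation}
In case $(C)$ a constant $k$ will do. In case $(A)$, take $K$ from $(H3)$ and
$K_1$ from Lemma~\ref{growth}, and set $Q=f+(K_1+1)(1+|u|)$. In the strip of
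\eqref{strip} we have $1+|u|\le Q$ and $|f|\le(K_1+2)Q$. Thus
$Q_\zeta=f_\zeta\ge-K_2Q$, with $K_2=K(K_1+3)$. Integration in $\zeta$ gives
$$
Q(t,\zeta)\le e^{K_2}Q(t,z(t))=e^{K_2}\big(\dot z(t)+(K_1+1)(1+|u(t)|)\big).
$$
The right-hand side is integrable, and the claim follows.

By Carath\'eodory's existence theorem, from any interior point of the strip a
solution of $\dot\zeta=f(t,\zeta)$ can be continued, forward or backward, until it
reaches the boundary. By \eqref{strip}, along any solution in the strip,
\begin{equation}
\label{mono}
t\mapsto(z(t)-\zeta(t))\,e^{\int_a^tk}\quad\text{is nondecreasing.}
\end{equation}
Let $\zeta$ be a backward solution with
$\zeta(b)=z(b)-\frac{\epsilon_0}{2}e^{-\|k\|_1}$. By \eqref{mono},
$z-\zeta\le\epsilon_0/2$. If $\zeta$ met $z$, we could follow $z$ up to the meeting
time and $\zeta$ afterwards. Together with $x$, this would contradict local
minimality. So $\zeta$ is defined on $[a,b]$ and
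$\epsilon_1:=\min(z-\zeta)\in(0,\epsilon_0/2]$.

Suppose that an arc on $[c,d]$, at distance less than $\epsilon_1$, has
$\tilde z(d)<z(d)$. Then $\tilde z(d)>\zeta(d)$. Extend $\tilde x$ by $x$, and put
$\tilde z=z$ on $[a,c]$. On $[d,b]$ continue $\tilde z$ as a forward solution,
and let it follow $\zeta$ from the first time they meet, if they do.
By \eqref{mono}, $\zeta\le\tilde z<z$ on $[d,b]$. We obtain an admissible pair
at distance less than $\epsilon_0$ with $\tilde z(b)<z(b)$, a contradiction.

\emph{Case $(B)$.} Put $\epsilon_1=\epsilon_0/4$, and suppose again that an arc at
distance less than $\epsilon_1$ has $\tilde z(d)<z(d)$. We use up the gain just
before $d$. Let $\mu=\epsilon_1/(n+1)$. For small $h>0$, choose a bounded $\psi$ on
$[d-h,d]$, orthogonal to $\mathcal P$, with $\|\psi\|_1=\mu$. Let $\eta$ be the
corresponding function with $\eta^{(n)}=\psi$, extended by zero, and set
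$x_s=\tilde x+s\eta$ for $|s|\le1$.

Let $z_s=\tilde z$ on $[c,d-h]$. On $[d-h,d]$, let $z_s$ continue as the solution
of \eqref{ode} for $x_s$, with the last argument of $L$ projected onto
$[z(d)-1,z(d)+1]$. This solution is unique and continuous in $s$, and
$z_0=\tilde z$ if $h$ is small. By superlinearity,
$\dot z_s\ge(2/\mu)|x_s^{(n)}|-C$ on $[d-h,d]$, with $C>0$ independent of $h$ and $s$.
Hence, for small $h$,
$$
z_{\pm1}(d)\ge\tilde z(d-h)+2-O(h)>z(d)>z_0(d).
$$
So $z_s(d)=z(d)$ for one positive and one negative value of $s$. For at least one
of them $x_s\ne x$. For that value, $\dot z_s\ge-C$ gives
$$
\tilde z(d-h)-Ch\le z_s(t)\le z(d)+Ch,\qquad t\in[d-h,d].
$$
For small $h$ the projection is therefore inactive and $|z_s-z|<2\epsilon_1$.
Extending $(x_s,z_s)$ by $(x,z)$ gives an admissible pair at distance less than
$4\epsilon_1=\epsilon_0$ with final value $z(b)$. This contradicts strictness.
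\end{proof}

The second lemma removes the large values of $x^{(n)}$ and compensates where
$x^{(n)}$ is moderate. Comparisons of this kind are familiar in first-order
problems (cf.\ \cite[Section~2.4]{CKOPW}). Lemma~\ref{moment} lets us restore all
the boundary values at once.

\begin{lemma}
\label{cut}
Let $(x,z)$ be arcwise optimal, $t_0\in[a,b]$, $y_0=y(t_0)$ and $z_0=z(t_0)$.
Suppose that, for some $v,q\in\R^m$ and $R>0$,
\begin{enumerate}
\item[(i)] there are arbitrarily short compact intervals $I\subset[a,b]$
containing $t_0$ with $\int_I|u-v|<R|I|$;
\item[(ii)] $\ell(t_0,y_0,z_0;q)>C_0\max\{|L_n(t_0,y_0,w,z_0)-q|:|w-v|\le(2+C_0)R\}$.
\end{enumerate}
Then $t_0\notin S$.
\end{lemma}

\begin{proof}
By (ii) there are $\beta>0$, $\alpha>C_0\beta$, $M>(2+C_0)R$ and a neighborhood
$\mathcal K$ of $(t_0,y_0,z_0)$, which is a product of compact convex sets,
such that on $\mathcal K$
\begin{align*}
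L(t,y,w,z)-L(t,y,v,z)&\ge q\cdot(w-v)+\alpha|w-v| &&\text{if } |w-v|>M,\\
|L_n(t,y,w,z)-q|&\le\beta &&\text{if } |w-v|\le(2+C_0)R.
\end{align*}
Let $\Lambda$ bound $L$ and its gradient for $(t,y,z)\in\mathcal K$ and $|w-v|\le M$.
Take $I=[c,d]$ as in (i), of small length $h\le1$. Enlarging it slightly, we may
assume that it is a neighborhood of $t_0$ in $[a,b]$. Put
$$
E=\{t\in I:|u-v|>M\},\quad G=\{t\in I:|u-v|\le2R\},\quad \mu=\int_E|u-v|.
$$
Then $|G|\ge h/2$ and $\mu\le Rh$. It suffices to show that $\mu=0$.

Apply Lemma~\ref{moment} to $\varphi=(u-v)\one_E$, so that
$|\pi|\le C_0\mu/h\le C_0R$, and set $\tilde u=u-\varphi+\pi\one_G$. Then
$|\tilde u-v|\le M$, the difference $\tilde u-u$ is orthogonal to $\mathcal P$,
and $\|\tilde u-u\|_1\le(1+C_0)\mu$. Thus $\tilde u=\tilde x^{(n)}$, where
$\tilde y=y$ at $c$ and $d$, and $|\tilde y-y|\le n(1+C_0)\mu$ on $I$.
For small $h$, the solution $\tilde z$ of \eqref{ode} with $\tilde z(c)=z(c)$
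exists on $I$ and satisfies $|\tilde z-z(c)|\le\Lambda h$. Also, both $(t,y,z)$ and
$(t,\tilde y,\tilde z)$ remain in $\mathcal K$, and $(\tilde x,\tilde z)$ is an arc
at distance less than $\epsilon_1$.

Let $\Delta=z-\tilde z$, and write
$L(t,\tilde y,\tilde u,z)-L(t,\tilde y,\tilde u,\tilde z)=\kappa(t)\Delta$
with $|\kappa|\le\Lambda$. Then
\begin{align*}
\dot\Delta-\kappa\Delta
&=\big(L(t,y,u,z)-L(t,y,\tilde u,z)\big)+\big(L(t,y,\tilde u,z)-L(t,\tilde y,\tilde u,z)\big)\\
&\ge q\cdot(u-\tilde u)+\alpha|u-v|\one_E-\beta|\pi|\one_G-n(1+C_0)\Lambda\mu.
\end{align*}
Multiply by $\exp\int_t^d\kappa$, which lies in $[e^{-\Lambda h},e^{\Lambda h}]$,
and integrate. Since $\int_I(u-\tilde u)=0$,
$$
\Delta(d)\ge\mu\Big(\alpha e^{-\Lambda h}-C_0\beta e^{\Lambda h}
-(1+C_0)\big(|q|(e^{\Lambda h}-1)+n\Lambda he^{\Lambda h}\big)\Big).
$$
The coefficient of $\mu$ tends to $\alpha-C_0\beta>0$ as $h\to0$.
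Arcwise optimality gives $\Delta(d)\le0$, so $\mu=0$ for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{bellman}, the pair is arcwise optimal. In case $(C)$, $S$ is empty.
In the other cases $(H2)$ holds. At a Lebesgue point $t_0$ of $u$, take $v=u(t_0)$
and $q=L_n[t_0]$. Condition (i) of Lemma~\ref{cut} holds for all $R>0$, and (ii)
holds for small $R$. Hence $|S|=0$.

Let $I=[c,d]\subset J$, so that $u$ is essentially bounded on $I$. Let
$p_1,\ldots,p_n$ be any solution of \eqref{adj} on $I$, and define $\mathcal E$ by
the formula in \eqref{W}. Consider variations $\eta=\eta_\epsilon$, $\epsilon\downarrow0$,
that respect the endpoint requirements for arcs, with $\eta^{(n)}$ uniformly
bounded and $\|\eta\|_{W^{n,1}(I)}=O(\epsilon)$. By Gronwall's inequality,
$x+\eta$ generates an arc $(x+\eta,z+\Delta)$ with $\|\Delta\|_\infty=O(\epsilon)$.
Since $L\in C^1$,
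$$
\dot\Delta=L(t,y,u+\eta^{(n)},z)-L[t]+\sum_{j<n}L_j[t]\cdot\eta^{(j)}+L_z[t]\Delta+r_\epsilon,
$$
where $r_\epsilon/\epsilon$ is uniformly bounded and tends to zero in measure.
By \eqref{adj},
$$
\frac{d}{dt}\sum_{j<n}p_{j+1}\cdot\eta^{(j)}
=\sum_{j<n}\lambda L_j[t]\cdot\eta^{(j)}+p_n\cdot\eta^{(n)}.
$$
Multiplying the equation for $\Delta$ by $\lambda$ and integrating, we obtain
\begin{equation}
\label{var}
0\le\lambda(d)\Delta(d)=\int_I\mathcal E(t,u+\eta^{(n)})\,dt
+\Big[\sum_{j<n}p_{j+1}\cdot\eta^{(j)}\Big]_c^d+o(\epsilon).
\end{equation}

First take $\eta^{(n)}=\pm\epsilon\psi$, with $\psi$ bounded and orthogonal to
$\mathcal P$, and with zero boundary terms. Then
$\int_I(\lambda L_n-p_n)\cdot\psi=0$. Choosing for $\psi$ the difference between
$\lambda L_n-p_n$ and its $L^2$ projection onto $\mathcal P$, we see that
$\lambda L_n-p_n\in\mathcal P$. The constants of integration in \eqref{adj} allow
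us to add any element of $\mathcal P$ to $p_n$, so we can achieve \eqref{top}.
Equations \eqref{adj}--\eqref{top} determine $p_n,\ldots,p_1$ in turn. Hence these
functions do not depend on $I$ and are defined on $J$. In distributions,
\begin{equation}
\label{pk}
p_k=\sum_{i=0}^{n-k}(-1)^i\frac{d^i}{dt^i}\big(\lambda L_{k+i}[t]\big),\qquad 0\le k\le n,
\end{equation}
and the case $k=0$ is \eqref{EL}.

Next fix $w$ and a Lebesgue point $s\in(c,d)$ of $\mathcal E(\cdot,w)$. Apply
Lemma~\ref{moment} with $G=I$ and $\varphi=(u-w)\one_{[s,s+\epsilon]}$, and take
$\eta^{(n)}=\pi-\varphi$. Here $\|\pi\|_\infty=O(\epsilon)$, so \eqref{top} gives
$\mathcal E(t,u+\pi)=o(\epsilon)$ uniformly on $I$. Thus \eqref{var} becomes
$0\le\epsilon\,\mathcal E(s,w)+o(\epsilon)$. Letting $w$ run through a countable
dense set proves \eqref{W}.
\end{proof}

The Euler--Lagrange equations of Santos, Martins and Torres are contained in case $(C)$.

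\begin{corollary}[See \cite{SMT14,SMT15}]
A minimizer of $(P)$ in the class of $C^{2n}$, or piecewise $C^n$, trajectories
satisfies \eqref{adj}--\eqref{top}, and hence \eqref{EL}, on $[a,b]$.
\end{corollary}

\begin{proof}
Let $(\tilde x,\tilde z)$ be admissible, with $\tilde x\in W^{n,\infty}$.
Approximate $\tilde x^{(n)}$ in $L^1$ by uniformly bounded smooth functions, and
restore the boundary values by Lemma~\ref{moment} with $G=I=[a,b]$. By Gronwall's
inequality, the corresponding solutions of \eqref{ode} converge uniformly to
$\tilde z$. So $\tilde z(b)\ge z(b)$, and Theorem~\ref{main} applies with $S=\emptyset$.
\end{proof}


\subsection{Validity on the whole interval}
\label{sec:global}

For superlinear problems, integrability of the partial derivatives along the
minimizer alone decides whether there are singular points. For Lagrangians
independent of $z$, criteria of this type appear in \cite{BM,BBM,CV90}.

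\begin{theorem}
\label{global}
Under the hypotheses of Theorem~\ref{main}, let $L$ be superlinear.
The following are equivalent:
\begin{enumerate}
\item[(a)] $S=\emptyset$, so that $x\in W^{n,\infty}$ and \eqref{adj}--\eqref{W} hold on $[a,b]$;
\item[(b)] $L_z[\cdot]$ and $L_j[\cdot]$, $0\le j\le n-1$, are integrable on $[a,b]$;
\item[(c)] $L_z[\cdot]$, $L_t[\cdot]$ and $L_j[\cdot]$, $0\le j\le n-2$, are integrable on $[a,b]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b) and (c). Assume (b) or (c), and suppose $S\ne\emptyset$.
Take a component $J$ of $[a,b]\setminus S$. It has an endpoint $t_0\in S$.
Both $\lambda$ and $1/\lambda$ are bounded on $J$. We claim that $p_n$ is bounded
on $J$. Under (b), this follows from \eqref{adj}.

Under (c), \eqref{adj} bounds $p_1,\ldots,p_{n-1}$. Put
$$
h(t,w)=\sum_{j=1}^{n-1}p_j(t)\cdot x^{(j)}(t)+p_n(t)\cdot w-\lambda(t)L(t,y(t),w,z(t)),
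\qquad H(t)=\max_wh(t,w).
$$
For $t$ in a compact subset of $J$, superlinearity confines the maximum points
to a fixed ball. So $H$ is locally Lipschitz. By \eqref{W}, for almost every $t$ the
nonnegative function $H-h(\cdot,u(t))$ vanishes at $t$. Differentiating there and
using \eqref{adj}, we get the DuBois--Reymond equation
$$
\dot H=\sum_{j<n}(\dot p_{j+1}+p_j)\cdot x^{(j+1)}+\lambda L_zL
-\lambda\Big(L_t+\sum_{j<n}L_j\cdot x^{(j+1)}+L_zL\Big)=-\lambda L_t.
$$
Hence $H$ is bounded on $J$. Since
$H\ge\max_{|w|\le1}h(\cdot,w)\ge|p_n|-\mathrm{const}$, the claim follows.

Now \eqref{W} with $w=0$ gives $L[t]\le C(1+|u(t)|)$ almost everywhere on $J$.
By superlinearity, $u$ is essentially bounded on $J$. Lemma~\ref{cut} applies at
$t_0$ with $v=q=0$, a large $R$ and intervals $I\subset\overline J$, because
$\ell=+\infty$. Thus $t_0\notin S$, a contradiction.
\end{proof}

\begin{corollary}
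\label{corgrowth}
Let $L$ be superlinear. Suppose that, on each compact set of points $(t,y,z)$, one of
$$
|L_z|+\sum_{j=0}^{n-1}|L_j|,\qquad |L_z|+|L_t|+\sum_{j=0}^{n-2}|L_j|
$$
is bounded by a constant multiple of $1+|u|+|L|$. Then every local minimizer of $(P)$
has $x\in W^{n,\infty}$ and satisfies \eqref{adj}--\eqref{W} on $[a,b]$.
\end{corollary}

\begin{proof}
Case $(A)$ holds, and $1+|u|+|L[\cdot]|=1+|u|+|\dot z|$ is integrable.
Apply Theorem~\ref{global}.
\end{proof}

For $n=1$, this gives the Lipschitz regularity and the Herglotz equation of
\cite{CCJWY} without convexity and without boundedness of $L_z$.


\subsection{Generalized natural boundary conditions}
\label{sec:NBC}

\begin{theorem}
Under the hypotheses of Theorem~\ref{main}, let $0\le k<n$ and
$\tau\in\{a,b\}\setminus S$. If $x^{(k)}(\tau)$ is not prescribed, then $p_{k+1}(\tau)=0$.
\end{theorem}

\begin{proof}
Take a compact interval $I\subset[a,b]\setminus S$ with endpoint $\tau$.
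Let $\phi$ be smooth, with $\phi^{(k)}(\tau)=p_{k+1}(\tau)$ and with all the other
values of $\phi,\ldots,\phi^{(n-1)}$ at the ends of $I$ equal to zero.
Use $\eta=\pm\epsilon\phi$ in \eqref{var}. The integral is $o(\epsilon)$
by \eqref{top}, so $|p_{k+1}(\tau)|^2=0$.
\end{proof}

By \eqref{pk}, for smooth minimizers these are the transversality conditions
of \cite{SMT14}.


\section{Illustrative examples}
\label{sec:ex}

In this section $m=1$. Fix a smooth convex function $\chi$ with $\chi(r)=0$ for
$r\le-1$ and $\chi(r)=r$ for $r\ge1$. It is nondecreasing, and
$r^+\le\chi(r)\le(r+1)^+$.

\begin{example}
The Lagrangian $(\ddot x^2-1)^2+x^2e^{z\ddot x^2}$ is nonconvex and superlinear,
and $L_z\ge0$. Theorem~\ref{main} applies to all its local minimizers, although
$L_z/(1+|u|+L)$ is unbounded in $u$ when $x\ne0$ and $z>0$.
For $(1+z^2)(\ddot x^2-1)^2+e^{\dot x\ddot x}$ we have $|L_z|\le L$ and $L_t=L_0=0$.
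Corollary~\ref{corgrowth} then gives \eqref{EL} on the whole interval.
\end{example}

We next show that the rate in $(H3)$ is optimal. The construction uses a band that
is expensive to cross, an idea that goes back to Mani\`a \cite{Mania}.

\begin{example}
\label{exH3}
\emph{Let $n\ge1$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with
$\omega(r)/r\to\infty$ as $r\to\infty$. There is $L\in C^\infty$ with
$$
L\ge u^2,\qquad \partial^2L/\partial u^2\ge2,\qquad -\omega(L)\le L_z\le0,
$$
for which a problem $(P)$ on $[0,1]$ has a global minimizer that satisfies
\eqref{EL} on no interval.}

Choose $1\le r_k\uparrow\infty$ such that $\omega(u^2)\ge ku^2$ for $u\ge r_k-1$, and put
$\Omega(u)=\sum_{k\ge1}\chi(u-r_k)^2$. This function is smooth, convex and
nondecreasing. It vanishes for $u\le0$, and $\Omega(u)/u^2\to\infty$ as $u\to+\infty$.
If exactly $k\ge1$ terms are nonzero, then $u>r_k-1$ and each term is at most $u^2$.
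Hence $\Omega(u)\le\omega(u^2)$.

Choose $1=v_0<v_1<\cdots\to\infty$ with $\Omega(v_k)\ge2^kv_k^2$ for $k\ge1$.
Place consecutive intervals of lengths $2^{-k}v_k^{-2}$, $k\ge1$, in $[0,1)$ so that
they accumulate at $1$. Let $f:[0,1)\to[1,\infty)$ be smooth and nondecreasing,
and equal to $v_k$ on the second half of the $k$th interval. Then
$$
f(t)\to\infty \ \text{ as } t\to1,\qquad \int_0^1f^2<\infty,\qquad \int_0^1\Omega(f)=\infty.
$$
Set $\rho(t)=\int_t^1f$, $Z(t)=10\int_0^tf^2$ and $B=Z(1)$. Let $t_k=1-2^{-k}$,
let $e(r)=\exp(-1/r)$ for $r>0$ and $e(r)=0$ otherwise, and define
$$
g(z)=\sum_{k\ge1}\frac{2^{-k}\,e(Z(t_k)-z)}{1+\Omega(3f(t_k))}.
$$
Then $g$ is smooth, $-1\le g'\le0$, $g>0$ on $(-\infty,B)$, and
$g(Z(t))\,\Omega(3f(t))\le1$ for $t<1$. Take a smooth $\beta\ge0$ supported in
$[1,2]$ with $\int\beta=B$. Writing $\xi=x^{(n-1)}$, define
$$
L=u^2+P(t,\xi,u)+g(z)\Omega(u),\qquad
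P(t,\xi,u)=\frac{\beta(-\xi/\rho(t))}{\rho(t)}\,\chi(u-f(t)),
$$
with $P=0$ at $t=1$. For bounded $u$, the term $P$ vanishes near $t=1$. Thus $L$ is
smooth, and it has the stated bounds.

Let $u_*$ be \emph{any} measurable function with $2f\le u_*\le3f$. Take $x_*$ with
$x_*^{(n-1)}(t)=-\int_t^1u_*$, prescribe its $2n$ boundary values, and let $\gamma=0$.
We show that $x_*$ is a global minimizer. Along $x_*$ we have $-\xi/\rho\ge2$, so $P$
and its first derivatives vanish. The solution $z_*$ of \eqref{ode} on $[0,1)$ is
increasing, and $\dot z_*\le9f^2+1\le\dot Z$ wherever $z_*\ge Z$. Hence $z_*\le Z$.
So $(x_*,z_*)$ is admissible and $z_*(1)\le B$.

Suppose that an admissible pair $(x,z)$ has $z(1)<B$. Put $\sigma=-\xi/\rho$, so that
$\sigma(0)\ge2$ and $-\rho\dot\sigma=u-\sigma f$. Where $\beta(\sigma)\ne0$ we have
$\chi(u-f)\ge u-\sigma f$. Therefore $P\ge-\beta(\sigma)\dot\sigma$. If $\sigma$ ever
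reached $1$, we would get $z(1)\ge\int\beta=B$. Thus $\int_t^1u\ge\int_t^1f$ for all $t$.
Since $f$ is nondecreasing, for every $r$
$$
\int_0^1(u-r)^+\ge\int_{\{f>r\}}(u-r)\ge\int_0^1(f-r)^+.
$$
Integrating against $\Omega''(r)\,dr$ gives $\int\Omega(u)\ge\int\Omega(f)=\infty$.
But $z$ is nondecreasing, so $\dot z\ge g(z(1))\Omega(u)$ with $g(z(1))>0$.
This is a contradiction, and $x_*$ is a global minimizer.

Finally take $u_*=(2+\one_E)f$, where $E$ and its complement have positive measure
in every interval. Along $x_*$, $L_j=0$ for $j<n$, and $L_z$ is locally bounded on
$[0,1)$. If \eqref{EL} held on an open interval, then $\lambda L_n$ would be a
polynomial there, so $L_n[\cdot]$ would have a continuous representative.
By density it would equal both $4f+g(z_*)\Omega'(2f)$ and
$6f+g(z_*)\Omega'(3f)$. This is impossible, as the second is strictly larger.
\end{example}

The next example shows that superlinearity cannot be weakened to linear
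coercivity, even when $L$ is independent of $z$ and the minimizer is unique.
A nowhere locally Lipschitz minimizer for a merely continuous Lagrangian was
constructed by Gratwick \cite{Gratwick}.

\begin{example}
\label{exH2}
\emph{For every $n\ge1$ there is $L\in C^\infty$, independent of $z$ and with
$L\ge|u|-3$, for which a problem $(P)$ on $[0,1]$ has a unique global minimizer.
This minimizer has $S=[0,1]$ and satisfies \eqref{EL} on no interval.}

For $j\ge1$, divide $[0,1]$ into intervals of length $16^{-j}$, called $j$-cells.
Choose smooth $\beta_j:[0,1]\to[0,1]$ such that, in each $j$-cell $I$,
$$
|I\cap\{\beta_j=1\}|\ge8^{-j}|I|,\qquad |I\cap\{\beta_j\ne0\}|\le2\cdot8^{-j}|I|.
$$
Put $U=\sum_j2\cdot4^j\one_{\{\beta_j\ne0\}}$ and
$A_j=\{\beta_j=1\}\setminus\bigcup_{i>j}\{\beta_i\ne0\}$.
The sets $A_j$ are disjoint, and for each $j$-cell $I$,
\begin{equation}
\label{cells}
|A_j\cap I|\ge\tfrac57\,8^{-j}|I|,\qquad
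\int_IU\le|I|\Big(\sum_{i<j}2\cdot4^i+\sum_{i\ge j}4\cdot2^{-i}\Big)\le2\cdot4^{-j}.
\end{equation}
Let $\kappa:\R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\kappa(0)=1$.
For smooth functions $\phi_j(t,\xi)$ with values in $[0,1]$, chosen below, set
$$
F(t,\xi,u)=u^2-\sum_{j\ge1}\beta_j(t)\phi_j(t,\xi)\kappa(u-4^j)(u^2+4^j).
$$
The sum is locally finite, so $F$ is smooth. At most one term is nonzero at any
point, and if it is the $j$th, then $F\ge-4^j$. Also, $F=u^2$ unless $0\le u\le U(t)$.

Let $F_0(t,u)$ be the same expression with all $\phi_j\equiv1$. For almost every $t$,
$F_0(t,\cdot)$ has a minimum $f(t)\in[-U(t),0]$ and a least minimum point
$u_*(t)\in[0,U(t)]$. Both are measurable, hence integrable. Put $\xi_*(t)=\int_0^tu_*$.
Now choose $\phi_j$ equal to $1$ on the graph of $\xi_*$ and to $0$ where
$|\xi-\xi_*(t)|\ge2^{-j}$. Then
$$
F\ge F_0\ge f,\qquad F(t,\xi_*,u_*)=f,\qquad |u|\le U+\sqrt{F-f}.
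$$

We claim that, for every $\xi\in W^{1,1}$ and $\eta=\xi-\xi_*$,
\begin{equation}
\label{penalty}
D:=\int_0^1\big(F(t,\xi,\dot\xi)-f\big)\,dt\ge\frac18\int_0^1\min(|\eta|,2)\,dt.
\end{equation}
We may assume $D\le1$. By \eqref{cells}, the oscillation of $\eta$ on a $j$-cell $I$
is at most
$$
2\int_IU+\sqrt{D|I|}\le5\cdot4^{-j}\le3\cdot2^{-j}.
$$
So if $|\eta|\ge2^{2-j}$ somewhere in $I$, then $\phi_j(t,\xi(t))=0$ throughout $I$.
On $A_j\cap I$ we then have $F(t,\xi,\dot\xi)\ge-4^{j-1}$, while $f=-4^j$.
This set contributes at least $\frac34\cdot\frac57\,2^{-j}|I|\ge2^{-j-1}|I|$ to $D$.
Since the $A_j$ are disjoint,
$$
D\ge\sum_{j\ge1}2^{-j-1}\big|\{|\eta|\ge2^{2-j}\}\big|.
$$
For $0<r\le2$, the sum of $2^{-j-1}$ over all $j\ge1$ with $2^{2-j}\le r$ is at least
$r/8$. This proves \eqref{penalty}.

With $\xi=x^{(n-1)}$, define
$$
L=F(t,\xi,u)+2u+\tfrac1{10}\tanh\xi.
$$
If the $j$th term of the sum in $F$ is nonzero, then $u\ge4^j-1$ and $F+2u\ge u-1$.
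If no term is nonzero, then $F+2u\ge|u|-9/4$. Thus $L\ge|u|-3$.
Take $x_*$ with $x_*^{(n-1)}=\xi_*$ and prescribe its $2n$ boundary values.
By \eqref{penalty}, every admissible pair satisfies
$$
z(1)-z_*(1)\ge\Big(\frac18-\frac1{10}\Big)\int_0^1\min(|\eta|,2)\,dt,
$$
so $x_*$ is the unique global minimizer. On $A_j$ we have $u_*\ge4^j-1$.
By \eqref{cells}, $S=[0,1]$ and $\xi_*>0$ on $(0,1]$.

Since $(\xi_*(t),u_*(t))$ minimizes $F(t,\cdot,\cdot)$, we have $L_n[t]=2$ and
$L_{n-1}[t]=1/(10\cosh^2\xi_*)$ almost everywhere. Moreover $\lambda=1$.
For $n=1$, equation \eqref{EL} says that the positive function $L_{n-1}[\cdot]$
vanishes. For $n\ge2$, it says that this function is a polynomial, which would make
$\xi_*$ smooth. Neither is true on any interval.
\end{example}

For convex superlinear Lagrangians $L(x,\dot x)$, all minimizers are Lipschitz
\cite{CV85}. The last example shows that this fails for autonomous Herglotz
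problems, which explains the presence of $L_z$ in Theorem~\ref{global}(c).

\begin{example}
\emph{There is a smooth $L(x,u,z)\ge u^2/2$, with $\partial^2L/\partial u^2\ge1$, for
which $x_*=t^{2/3}$, $z_*=t^{1/3}$ is a global minimizer on $[0,1/27]$ with fixed endpoints.}

Put $r=(15x^2+z^4)^{1/4}$ and $W(x,z)=\frac52xr-zr^2$. Away from the origin $W$ is
smooth, $W_x=O(r)$ and, with $\theta=z/r$,
$$
W_z=\tfrac52x\theta^3-r^2(1+2\theta^4)\in\big[-4r^2,-\tfrac13r^2\big].
$$
So $W\in C^1(\R^2)$, and $W$ is strictly decreasing in $z$. Let $H=-1/W_z$, $p=HW_x$,
$V=\sqrt{67H}/6$ and
$$
L=\tfrac12u^2+\chi\big((p-V)u-H+\tfrac12V^2\big).
$$
Since $H-V^2/2=5H/72$, the argument of $\chi$ is at most $C|u|/r-c/r^2$, with $c>0$.
Thus $L$ extends smoothly by $u^2/2$ at $r=0$. From $\chi(s)\ge s$ we get
$L\ge\frac12(u-V)^2+pu-H$. Hence $\frac{d}{dt}W(x,z)\le1$ along every solution of \eqref{ode}.

With $s=t^{1/3}$, along $(x_*,z_*)=(s^2,s)$ we find $r=2s$, $W=t$, $H=16/(67s^2)$
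and $V=2/(3s)=\dot x_*$. Differentiating $W=t$ gives $\dot z_*=pV-H$. The argument of
$\chi$ is then $\dot z_*-V^2/2=1/(9s^2)\ge1$, so $L=\dot z_*$ and the pair is admissible.
For any admissible pair with the same data, and $b=1/27$,
$$
W(x_*(b),z(b))\le b=W(x_*(b),z_*(b)).
$$
Therefore $z(b)\ge z_*(b)$.
\end{example}


\end{document}
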